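\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{property}{Property}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newcommand{\Z}{\mathbb Z}
\newcommand{\W}{\mathcal W}
\newcommand{\Rob}{\textsc{Rob}}
\newcommand{\Mod}{\textsc{Mod}}

\begin{document}

\title{Robust single-stage problems with weighted discrete budgets:\\ an equivalence with congruency constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
By a theorem of Bertsimas and Sim, a min-max combinatorial problem in which at most $\Gamma$ of the $n$ costs deviate reduces to $n+1$ nominal problems. We determine what becomes of this theorem when deviations are indivisible and consume unequal amounts of one or several budgets. It fails already for weights 1 and 2: exponentially many nominal problems can be necessary, and a polynomial problem can become NP-hard. We prove that congruences are the only obstacle. For any fixed finite set of integer weights and any feasible set, the robust problem reduces exactly to polynomially many nominal problems with one congruence per budget. A converse reduction turns this into a characterization of the problems whose robust counterparts are polynomial. Polynomial algorithms follow for selection, shortest paths and matroid bases, for minimum cuts with prime power weights, and for all totally unimodular 0-1 problems with weights 1 and 2. For selection with weights given by a piecewise rational function of the deviations, we prove a trichotomy into polynomial, NP-complete and $\Sigma_2^p$-complete cases.
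\end{abstract}

{\bf Keywords:} robust optimization -- budgeted uncertainty -- congruency constraints -- selection problem -- computational complexity

\section{Introduction and literature review}

Bertsimas and Sim \cite{BS} consider 0-1 minimization problems in which an adversary raises the costs of at most $\Gamma$ items. They reduce such a problem to $n+1$ instances of its deterministic, or {\it nominal}, version, whatever the feasible set is. Lhomme et al.\ \cite{Lhomme} compare this cardinality budget with other budgets for single-stage item selection. They prove that selection is $\Sigma_2^p$-hard if each cost either stays nominal or rises by its full deviation and the sum of the deviations is bounded. They also formulate {\it weighted} budgets, in which each item consumes its own amount of the budget, and propose their study for other decision problems.

The hardness proofs in \cite{Lhomme} use unbounded weights. We study the case in which the weights come from a fixed finite set, for example because some items are twice as difficult to disrupt as the others. We also allow several budgets, such as cardinality budgets on overlapping groups of items. The adversary's problem is then easily solved by dynamic programming. The question is whether the robust problem is still as easy as the nominal one and, if it is not, what it is equivalent to.

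If deviations are divisible, linear programming duality applies, and Poss \cite{Poss} extends the Bertsimas--Sim theorem to any fixed number of weighted budgets. For one budget, making the deviations divisible overestimates the adversary's gain by a factor of at most two, provided that each item fits into the budget (see, e.g., Alghouass et al.\ \cite{ABGM}). The indivisible case is close to knapsack interdiction, which is $\Sigma_2^p$-complete by Caprara et al.\ \cite{CCLW} and has an approximation scheme due to Chen et al.\ \cite{CWZ}. We know of no earlier exact reduction for indivisible weighted deviations and general feasible sets.

An example shows the difficulty. Suppose that the adversary first raises the costs of all $t$ selected items of weight 1, and spends the rest of the budget on items of weight 2 and deviation 1. The second part yields $\lfloor(\Gamma-t)/2\rfloor$. The decision maker therefore gains by controlling the parity of $t$.

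Optimization under parity constraints, and under congruences in general, has its own literature, much of it motivated by integer programs with bounded subdeterminants. Artmann et al.\ \cite{AWZ} solve totally unimodular problems with a parity constraint, and N\"agele et al.\ \cite{NSaZ} study larger moduli. N\"agele et al.\ \cite{NSuZ} minimize submodular functions under congruences modulo a prime power. H\"orsch et al.\ \cite{HIMOS} treat matroids. Our main result is that such problems are computationally equivalent to robust problems with finitely many weights.

Both families of problems are defined in Section \ref{SForm}. In Section \ref{SRed}, we reduce the robust problem to polynomially many congruency-constrained nominal problems (Theorem \ref{TList}). The reduction is exact, works for every feasible set and preserves approximation ratios. It uses a form of duality modulo an integer, an idea that goes back to Gomory \cite{Gomory}. The closest results are those of Eisenbrand and Rothvoss \cite{ER} and of Ligthart \cite{Lig}, who shows that value functions of separable convex integer programs are convex on suitable residue classes. We prove the statement that we need directly, with a control of the modulus that the application to cuts requires.

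Section \ref{SConv} contains the converse reductions (Theorems \ref{TEquiv} and \ref{TOne}). They imply that the Bertsimas--Sim theorem is false for weights 1 and 2, and also for three overlapping cardinality budgets. Polynomial algorithms for classical problems are derived in Section \ref{SPoly}. Section \ref{SInf} classifies the selection problems of \cite{Lhomme} for all piecewise rational weight rules, including the normalized weights left open there. The last section collects the results in a table.

\section{Formulating robust and congruency-constrained problems}\label{SForm}

Let $N=\{1,\ldots,n\}$ and let $Y\subseteq\{0,1\}^n$ be a non-empty feasible set. We identify 0-1 vectors with subsets of $N$, and write $f(S)=\sum_{i\in S}f_i$ for any data $f$ indexed by the items. Item $i$ has a nominal cost $c_i$ and a deviation $d_i$, both non-negative rationals, and a weight vector $w_i\in\W$. The finite set $\W\subset\Z_+^s$ is fixed, and the budget vector $\Gamma\in\Z_+^s$ is part of the input. An {\it attack} on $y$ is a set $S\subseteq y$ with $w(S)\le\Gamma$. Let $K(y)$ be the largest value $d(S)$ of an attack on $y$.

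\medskip
{\bf Problem} $\Rob(\W)$ (weighted discrete budgets):
$$\min_{y\in Y}\ \{cy+K(y)\}.$$

The input may also contain {\it mandatory} items, which belong to every solution. They do not affect the nominal problem.

The Bertsimas--Sim model is $\W=\{1\}$, and $\W=\{0,1\}^s$ describes $s$ overlapping cardinality budgets. In \cite{Lhomme}, an item can be taken at a fixed cost ($x_i=1$) or at its uncertain cost ($y_i=1$), subject to one of the systems
$$(p):\ \sum_i(x_i+y_i)=p,\ \sum_i x_iy_i=0;\qquad
(p,k):\ \sum_i x_i=\sum_i y_i=p,\ \sum_i x_iy_i\ge p-k.$$
We regard a fixed-cost copy as a separate item with zero deviation. For $s=1$ we obtain the problems {\sc W-Dis-Car}$(p)$ and {\sc W-Dis-Car}$(p,k)$ of \cite{Lhomme}, which coincide with their {\sc W-Con-Car} variants. The discrete volume budget is the case $w_i=d_i$.

The second family of problems has no uncertainty. Its input consists of $Y$, a non-negative rational vector $u$, labels $a_i\in\Z_m^s$ and a target $r\in\Z_m^s$. Put $Y^\uparrow=Y+\Z_+^n$.

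\medskip
{\bf Problem} $\Mod(m,s)$ (congruency constraints):
$$\min\Big\{uy:\ y\in Y,\ \sum_{i\in N}a_iy_i\equiv r \pmod m\Big\}.$$

{\bf Problem} $\Mod^\uparrow(m,s)$ (congruency constraints, surplus items allowed):
$$\min\Big\{uv:\ v\in Y^\uparrow,\ \sum_{i\in N}a_iv_i\equiv r \pmod m\Big\}.$$

A solution $v\in Y^\uparrow$ is always returned together with some $y\in Y$, $y\le v$. Let $\pi(b)$ be the minimum of $uv$ over all $v\in\Z_+^n$ with $\sum_i a_iv_i\equiv b \pmod m$. It is a shortest path distance in a graph with $m^s$ vertices. The optimal value of $\Mod^\uparrow(m,s)$ equals
\begin{equation}\label{EUp}
\min_{y\in Y}\ \{uy+\pi(r-a(y))\}.
\end{equation}
Hence $\Mod^\uparrow(m,s)$ reduces to $m^s$ instances of $\Mod(m,s)$.

\section{Finitely many weights: reduction to congruences}\label{SRed}

Let $A$ be the $s\times\kappa$ matrix whose columns $A_1,\ldots,A_\kappa$ are the non-zero vectors of $\W$ and the $s$ unit vectors, without repetition. Let $W$ be its largest entry. Let $\mathcal D$ be the set of absolute values of its non-zero $s\times s$ subdeterminants, and put $\Delta=\max\mathcal D$.

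Fix a positive integer $L$ such that every integer solution $z$ of $Az=0$ is a sum of integer solutions that lie in $[-L,L]^\kappa$ and in the same orthant as $z$. The bound on Graver bases in \cite{EHK} shows that $L=(2sW+1)^s$ suffices. For $A=(1,q)$ we take $L=q$. All these quantities depend only on $\W$.

\subsection{Duality modulo an integer}

Call a function $g(z)=\sum_{j=1}^\kappa g_j(z_j)$ on $\Z^\kappa$ {\it admissible} if it satisfies two conditions.
\begin{itemize}
\item Each $g_j:\Z\to\mathbb Q$ is concave with $g_j(0)=0$. It has a constant slope $\overline d_j$ on $(-\infty,-L]$ and a constant slope $\underline d_j$ on $[L,\infty)$.
\item We have $g(z)\le0$ for all integer $z\in[-L,L]^\kappa$ with $Az=0$.
\end{itemize}
Concavity gives $g_j(t+t')\le g_j(t)+g_j(t')$ when $tt'\ge0$. By the choice of $L$, it follows that
\begin{equation}\label{EKer}
g(z)\le 0\quad\text{for all }z\in\Z^\kappa\text{ with }Az=0.
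\end{equation}
A row vector $\mu\in\mathbb Q^s$ and a positive integer $m$ form a {\it certificate} for $g$ if
\begin{equation}\label{ECert}
g(z)\le\mu Az\quad\text{for all }z\in\Z^\kappa\text{ with }Az\equiv0\pmod m.
\end{equation}
Let $e_j$ be the $j$-th unit vector. Taking $z=\pm tme_j$ with $t\to\infty$ shows that every certificate satisfies
\begin{equation}\label{ESlope}
\underline d_j\le\mu A_j\le\overline d_j,\qquad j=1,\ldots,\kappa.
\end{equation}

The existence of a certificate for some modulus depending on $A$ is a form of the periodic convexity in \cite{Lig}. The next property says that any large multiple of a single subdeterminant will do. Put $\theta=1+2s\kappa^2\Delta^2$ and $m_0=(L+\Delta)\theta^{\kappa+1}$.

\begin{property}\label{PDual}
Given an admissible $g$, one can find in polynomial time a vector $\mu$ and a number $D\in\mathcal D$ such that $(\mu,m)$ is a certificate for every multiple $m\ge m_0$ of $D$.
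\end{property}

\begin{proof}
Call the $2\kappa$ vectors $\pm e_j\in\Z^\kappa$ {\it steps}. For any $\mu$, put $g^\mu(z)=g(z)-\mu Az$ and define the prices
$$\sigma_\mu(e_j)=\mu A_j-\underline d_j,\qquad \sigma_\mu(-e_j)=\overline d_j-\mu A_j.$$
Thus $\sigma_\mu(e)=\sigma_0(e)+\mu Ae$ for each step $e$. All slopes of $g_j$ lie in $[\underline d_j,\overline d_j]$, so
\begin{equation}\label{EStep}
g^\mu(z+e)\ge g^\mu(z)-\sigma_\mu(e).
\end{equation}
A combination of steps with multiplicities $\tau_e\ge0$ has {\it image} $\sum_e\tau_eAe$ and price $\sum_e\tau_e\sigma_\mu(e)$. If the image is zero, the price does not depend on $\mu$. That price is non-negative for integer $\tau$ by (\ref{EKer}) and (\ref{EStep}), and hence for rational $\tau$ by scaling. By Farkas' lemma, the polyhedron
$$P=\{\mu:\sigma_\mu(e)\ge0\text{ for all steps }e\}$$
is non-empty. It is bounded because $A$ has rank $s$.

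{\it Choice of $\mu$.} For each step $e$, let $\mu^e$ maximize $\sigma_\mu(e)$ over $P$. From now on, $\mu\in P$ is the average of these $2\kappa$ points and $\sigma=\sigma_\mu$. Then $\sigma_{\mu^e}(e)\le2\kappa\sigma(e)$. Linear programming duality gives
$$\mu^eAe=\min\Big\{\sum_f\tau_f\sigma_0(f):\ \tau\ge0,\ \sum_f\tau_fAf=-Ae\Big\}.$$
Add one copy of $e$ to a basic optimal $\tau$. The resulting combination has image zero and price $\sigma_{\mu^e}(e)$. By Cramer's rule, it becomes integer after multiplication by a positive integer not exceeding $\Delta$. Removing one copy of $e$ from this multiple, we obtain the following fact.
\begin{itemize}
\item[$(*)$] Both $Ae$ and $-Ae$ are images of integer combinations of price at most $2\kappa\Delta\sigma(e)$.
\end{itemize}

{\it Choice of $D$.} Scan the steps in non-decreasing order of price, and keep a step if its image is linearly independent of the images kept so far. This gives steps $f_1,\ldots,f_s$. Put $B=(Af_1,\ldots,Af_s)$ and $D=|\det B|\in\mathcal D$. For any step $e$, the entries of $B^{-1}Ae$ are multiples of $1/D$ of absolute value at most $\Delta$. Moreover, entry $l$ is zero if $\sigma(f_l)>\sigma(e)$.

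{\it Verification.} Let $m\ge m_0$ be a multiple of $D$, and let $Az\equiv0\pmod m$. We have to show that $g^\mu(z)\le0$. Among the $\kappa+1$ numbers $R=(L+\Delta)\theta^h$, $0\le h\le\kappa$, choose one for which no $|z_j|$ lies in $(R,\theta R]$. Let $J=\{j:|z_j|>\theta R\}$. Let $\sigma^*$ be the largest price of a step $\mathrm{sign}(z_j)e_j$ with $j\in J$, or zero if $J$ is empty.

Move each $z_j$, $j\in J$, towards zero by a multiple of $D$, keeping its sign, until its absolute value lies in $[L,L+D)$. Denote the result by $z'$. Then $\|z'\|_\infty\le R$. Each unit of this movement takes place where $g_j$ is linear, and so increases $g^\mu$ by exactly $\sigma(\mathrm{sign}(z_j)e_j)\ge0$. Therefore
\begin{equation}\label{EGain}
g^\mu(z')\ge g^\mu(z)+(\theta-1)R\sigma^*.
\end{equation}

Put $\xi=B^{-1}Az'$. We have $\|\xi\|_1\le s\kappa\Delta R<m/D$ and
$$\xi=B^{-1}Az-B^{-1}A(z-z').$$
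The first term belongs to $(m/D)\Z^s$. The second is an integer vector whose entry $l$ is zero if $\sigma(f_l)>\sigma^*$. Hence $\xi$ is integer. If $\sigma(f_l)>\sigma^*$, then $\xi_l$ is a multiple of $m/D$, and so $\xi_l=0$.

By $(*)$, the vector $-Az'=-\sum_l\xi_lAf_l$ is the image of an integer combination of price at most
$$2\kappa\Delta\sigma^*\|\xi\|_1\le(\theta-1)R\sigma^*.$$
Adding its steps to $z'$ gives an integer vector $z''$ with $Az''=0$. From (\ref{EKer}), (\ref{EStep}) and (\ref{EGain}) we get
$$0\ge g(z'')=g^\mu(z'')\ge g^\mu(z')-(\theta-1)R\sigma^*\ge g^\mu(z).\qedhere$$
\end{proof}

\begin{property}\label{PTwo}
If $A=(1,q)$ and $g$ is admissible, then $\mu=\max\{g_1(q),g_2(1)\}/q$ and $m=q$ form a certificate.
\end{property}

\begin{proof}
Put $\gamma_1(t)=g_1(qt)$ and $\gamma_2(t)=g_2(t)$. The inequality $\gamma_i(1)+\gamma_j(-1)\le0$ holds by concavity if $i=j$, and by (\ref{EKer}) if $i\ne j$. Thus $\gamma_j(1)\le q\mu\le-\gamma_j(-1)$, and concavity gives $\gamma_j(t)\le q\mu t$ for all integers $t$. If $Az\equiv0\pmod q$, then $q$ divides $z_1$, and $g(z)=\gamma_1(z_1/q)+\gamma_2(z_2)\le\mu Az$.
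\end{proof}

\subsection{Constructing the subproblems}

An item of weight zero contributes exactly $d_iy_i$ to $K(y)$, so we set such items aside for now. We may assume that no entry of $\Gamma$ exceeds $nW$. The items of weight $A_j$ form {\it class} $j$.

To avoid boundary cases, we pad the instance. Put $\Omega=1+d(N)$. Add to each class $L$ {\it high} items of deviation $\Omega$ and $nW+L$ {\it null} items of deviation zero, and replace the budget by $\Gamma^+=\Gamma+L\sum_jA_j$. All vectors $y$ and $v$ below are extended by ones on the new items. An optimal attack contains all high items, so its value is $K(y)+\kappa L\Omega$. Order each class by non-increasing deviation, breaking ties once and for all.

Every $y$ has an optimal attack with the following features, which we call {\it canonical}.
\begin{itemize}
\item Its weight is exactly $\Gamma^+$. Indeed, unused budget can be filled with null items whose weights are unit vectors.
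\item In each class it consists of the first selected items. Replacing the attacked items by these preserves the weight and does not decrease the value.
\item In each class it contains at least $L$ items and misses at least $L$ selected items. Indeed, it contains the $L$ high items and at most $nW$ others.
\end{itemize}

We enumerate the items near the end of the attack in each class. This follows the idea of the knapsack core of Balas and Zemel \cite{BZ}; critical items are also enumerated in \cite{CWZ}. A {\it core} $Q$ is a choice of a set $Q_j$ of $2L$ items from each class $j$. It splits the other items of class $j$ into three sets: $H_j$ contains those that precede all of $Q_j$, $T_j$ those that follow all of $Q_j$, and $I_j$ the rest. Put $H=\bigcup_jH_j$ and $I=\bigcup_jI_j$.

Let $\overline d_j$ and $\underline d_j$ be the largest and the smallest deviation in $Q_j$. For $0\le t\le2L$, let $G_j(t)$ be the sum of the first $t$ deviations in $Q_j$. Extend $G_j$ with slope $\overline d_j$ for $t<0$ and with slope $\underline d_j$ for $t>2L$. It is concave and non-decreasing. Put $g_j(t)=G_j(L+t)-G_j(L)$.

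Discard the core if $g$ is not admissible, which is checked by a constant number of evaluations. Otherwise, take a certificate $(\mu,m)$ and define the affine functions
$$b_Q(v)=\Gamma-\sum_{i\in H}w_iv_i,\qquad
U_Q(v)=\sum_{i\in H\cup I}d_iv_i+\mu\, b_Q(v)+\sum_jG_j(L)-\kappa L\Omega.$$

\begin{property}\label{PUpper}
If $y\in\{0,1\}^n$, $v\in\Z_+^n$, $y\le v$ and $b_Q(v)\equiv0\pmod m$, then $K(y)\le U_Q(v)$.
\end{property}

\begin{proof}
Let $S$ be a canonical attack on $y$, and let $S_j$ be its part in class $j$. Put $\nu_j=v(H_j)-|S\cap H_j|\ge0$ and $t_j=|S_j\setminus H_j|$. Deviations in $H_j$ are at least $\overline d_j$, and those in $T_j$ are at most $\underline d_j$. Hence
$$d(S\cap H_j)\le\sum_{i\in H_j}d_iv_i-\nu_j\overline d_j,\qquad
d(S\cap I_j)\le\sum_{i\in I_j}d_iv_i,\qquad
d(S\cap(Q_j\cup T_j))\le G_j(t_j).$$
No slope of $G_j$ exceeds $\overline d_j$, so $G_j(t_j)-\nu_j\overline d_j\le G_j(t_j-\nu_j)$. Put $z_j=t_j-\nu_j-L=|S_j|-v(H_j)-L$. Summing over the classes gives
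$$K(y)+\kappa L\Omega=d(S)\le\sum_{i\in H\cup I}d_iv_i+\sum_jG_j(L)+g(z).$$
Since $w(S)=\Gamma^+$, we have $Az=b_Q(v)$. By (\ref{ECert}), $g(z)\le\mu\, b_Q(v)$.
\end{proof}

\begin{property}\label{PTight}
For each $y\in\{0,1\}^n$, some core $Q$ that is not discarded satisfies $b_Q(y)=0$ and $U_Q(y)=K(y)$.
\end{property}

\begin{proof}
Let $S$ be a canonical attack on $y$. Among the selected items of class $j$, let $Q_j$ consist of the last $L$ that are in $S$ and the first $L$ that are not. No item of $I$ is selected, and $S$ consists of the selected items of $H$ and the first half of each $Q_j$. Thus $w(S)=\Gamma^+$ gives $b_Q(y)=0$, and $d(S)=\sum_{i\in H}d_iy_i+\sum_jG_j(L)$.

Let $z\in[-L,L]^\kappa$ be integer with $Az=0$. Replacing the first $L$ items of each $Q_j$ by the first $L+z_j$ gives an attack on $y$ of value $d(S)+g(z)$. As $S$ is optimal, $g(z)\le0$. Hence $g$ is admissible, and $U_Q(y)=d(S)-\kappa L\Omega=K(y)$.
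\end{proof}

For every $D\in\mathcal D$, fix any multiple $m_D\ge m_0$ of $D$. We can now state the counterpart of the Bertsimas--Sim theorem.

\begin{theorem}\label{TList}
Fix a finite set $\W\subset\Z_+^s$. From $d$, $w$ and $\Gamma$ alone, one can compute in polynomial time a list $\mathcal L$ of $O(n^{2\kappa L})$ tuples $(\beta,u,H,r,m)$ with
$$\beta\ge0,\quad 0\le u\le d,\quad H\subseteq N,\quad r\in\Z^s,\quad m\in\{m_D:D\in\mathcal D\},$$
such that for all $c\ge0$, all feasible sets $Y$ and all sets $Y'$ with $Y\subseteq Y'\subseteq Y^\uparrow$,
\begin{equation}\label{EMain}
\min_{y\in Y}\{cy+K(y)\}=\min_{(\beta,u,H,r,m)\in\mathcal L}\ \min\Big\{\beta+(c+u)v:\ v\in Y',\ \sum_{i\in H}w_iv_i\equiv r\pmod m\Big\}.
\end{equation}
For any $\alpha\ge1$, $\alpha$-approximate solutions of the inner problems yield an $\alpha$-approximate solution of $\Rob(\W)$. If $\W=\{1,q\}$, one can take $m=q$ in all tuples.
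\end{theorem}

\begin{proof}
There are $O(n^{2\kappa L})$ cores. For each core that is not discarded, obtain a certificate from Property \ref{PDual}, or from Property \ref{PTwo} if $\W=\{1,q\}$. Substitute $v_i=1$ for the padding items and remove them from $H$. Then $b_Q(v)\equiv0$ becomes a congruence as in (\ref{EMain}), and $U_Q(v)=\beta+uv$ with
$$u_i=d_i-\mu w_i\ \ (i\in H),\qquad u_i=d_i\ \ (i\in I),\qquad u_i=0\ \text{ otherwise}.$$
Restore the items of weight zero with $u_i=d_i$. By (\ref{ESlope}), $0\le u\le d$. For the core of Property \ref{PTight}, every selected item with $u_i>0$ is attacked, so $\beta=K(y)-uy\ge0$. We may therefore delete all tuples with $\beta<0$.

Let $v$ be feasible for an inner problem, and let $y\in Y$ satisfy $y\le v$. Property \ref{PUpper} gives $cy+K(y)\le\beta+(c+u)v$. Conversely, by Property \ref{PTight}, an optimal $y^*$ is feasible for some inner problem, where it has value $cy^*+K(y^*)$. This proves (\ref{EMain}). For that problem, $(c+u)v\le\alpha(c+u)y^*$ and $\beta\ge0$ imply $\beta+(c+u)v\le\alpha(cy^*+K(y^*))$. It thus suffices to return the $y$ that accompanies the smallest value $\beta+(c+u)v$ found.
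\end{proof}

For one budget with weights at most $W$, the list has $n^{O(W^2)}$ entries. Observation \ref{OW1} below indicates that the exponent has to depend on $W$.

\section{Finitely many weights: congruences are necessary}\label{SConv}

\subsection{Equivalence of the two families of problems}

\begin{theorem}\label{TEquiv}
For any class of feasible sets, the following statements are equivalent.
\begin{itemize}
\item[(a)] $\Rob(\W)$ is polynomially solvable for every fixed $s$ and every fixed finite $\W\subset\Z_+^s$.
\item[(b)] $\Mod^\uparrow(m,s)$ is polynomially solvable for all fixed $m$ and $s$.
\end{itemize}
\end{theorem}

\begin{proof}
Theorem \ref{TList} shows that (b) implies (a); mandatory items are kept at $v_i=1$ and only shift $\beta$ and $r$.

For the converse, take an instance of $\Mod^\uparrow(m,s)$ and represent residues by vectors in $\{0,\ldots,m-1\}^s$. Let $\mathcal G$ be the subgroup of $\Z_m^s$ generated by the labels. We may assume that $r\in\mathcal G$, since otherwise the instance is infeasible. The function $\pi$ is finite on $\mathcal G$ and satisfies
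\begin{equation}\label{ESub}
\pi(b)\le u_i+\pi(b-a_i).
\end{equation}
Put $\lambda=1+u(N)+\max_{b\in\mathcal G}\pi(b)$. We construct a robust instance with $c=0$, with $s+1$ budgets $\Gamma=(r_1+nm,\ldots,r_s+nm,1)$, and with three kinds of items.
\begin{itemize}
\item Each $i\in N$ has weight $(a_i,0)$ and {\it bonus} $u_i$.
\item For each $b\in\mathcal G$, a mandatory {\it option} has weight $(b,1)$ and bonus $\pi(b)$.
\item For each $l\le s$, there are $n$ mandatory {\it fillers} of weight $(me_l,0)$ and bonus zero.
\end{itemize}
The deviation of an item of weight $w$ is $\lambda\|w\|_1$ plus its bonus.

Every $S\subseteq y$ extends to an attack of weight exactly $\Gamma$. Add the option $b\equiv r-a(S)$ and, for each $l$, add $(r_l+nm-a(S)_l-b_l)/m$ fillers. This number is an integer greater than $-1$ and less than $n+1$. Conversely, every attack of weight $\Gamma$ has this form. Any attack contains at most one option, so its total bonus is less than $\lambda$. Hence an optimal attack has weight $\Gamma$, and
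$$K(y)=\lambda\|\Gamma\|_1+\max_{S\subseteq y}\{u(S)+\pi(r-a(S))\}.$$
By (\ref{ESub}), the maximum is attained at $S=y$. Thus minimizing $K$ solves (\ref{EUp}). All weights belong to the fixed set $\{0,\ldots,m\}^s\times\{0,1\}$.
\end{proof}

If all solutions have the same size, as spanning trees or perfect matchings do, the equivalence holds for one budget and for each modulus separately.

\begin{theorem}\label{TOne}
Fix $q\ge2$. On feasible sets whose solutions all have the same cardinality, $\Rob(\{1,q\})$ is polynomially equivalent to $\Mod(q,1)$ with labels in $\{0,1\}$.
\end{theorem}

\begin{proof}
One direction is the last statement of Theorem \ref{TList}, because both weights are congruent to 0 or 1.

For the other direction, let $p$ be the common cardinality, and scale $u$ so that $u(N)<1/q$. Put $w_i=1$ if $a_i=1$ and $w_i=q$ if $a_i=0$. Put $c=0$ and $d_i=1+w_i/q+u_i$. Add $n$ mandatory fillers of weight $q$ and deviation 1. Choose $\Gamma$ with $nq\le\Gamma<(n+1)q$ and $\Gamma\equiv r-1\pmod q$.

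The best attack whose part in $N$ is $S\subseteq y$ has value $d(S)+\lfloor(\Gamma-w(S))/q\rfloor$. Adding an item to $S$ raises the first term by more than one and lowers the second by at most one. Hence $S=y$ is optimal, and
\begin{equation}\label{ESaw}
K(y)=p+\frac\Gamma q+uy-\frac{(\Gamma-w(y))\bmod q}{q}.
\end{equation}
The last numerator is $q-1$ if $a(y)\equiv r\pmod q$, and at most $q-2$ otherwise. Since $0\le uy<1/q$, a minimizer of $K$ either solves the instance of $\Mod(q,1)$ or shows that it is infeasible.
\end{proof}

\begin{observation}\label{OThree}
On the same feasible sets, $\Mod(2,1)$ also reduces to $\Rob(\{0,1\}^3)$.
\end{observation}

\begin{proof}
Modify the last construction as follows. Put $w_i=(a_i,0,0)$ and $d_i=1+a_i/2+u_i$. Use $n+1$ fillers of deviation 1 for each of the weights $(1,1,0)$, $(1,0,1)$ and $(0,1,1)$. Let $\Gamma=(\Gamma_1,n+1,n+1)$, where $\Gamma_1\in\{n,n+1\}$ has the parity of $r-1$.

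Each filler uses two units of budget in total, so a remaining budget $(b,n+1,n+1)$ with $0\le b\le n+1$ admits at most $n+1+\lfloor b/2\rfloor$ fillers. This number is attained by taking $\lfloor b/2\rfloor$ fillers of each of the first two kinds and $n+1-\lfloor b/2\rfloor$ of the third. As before, all selected items are attacked, and $K(y)$ equals a constant plus $uy-\frac12((\Gamma_1-a(y))\bmod2)$.
\end{proof}

\subsection{A nominal solver is not sufficient}

\begin{corollary}\label{CHard}
Let $\W=\{1,2\}$ or $\W=\{0,1\}^3$. A deterministic algorithm for $\Rob(\W)$ that accesses $Y$ only by minimizing linear functions over it needs $2^{\Omega(n)}$ such calls. Moreover, $\Rob(\W)$ is NP-hard on a class of feasible sets over which every linear function can be minimized in polynomial time.
\end{corollary}

\begin{proof}
Call $x\in\{0,1\}^h$ even or odd according to its number of ones. For a set $Z$ of odd vectors, let
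$$Y_Z=\{(x,\mathbf 1-x):\ x\text{ is even or }x\in Z\}.$$
A linear objective on $Y_Z$ is an affine function of $x$. Find a minimizer $x^*$ of it over the whole cube. If $x^*$ is even or lies in $Z$, it is optimal. Otherwise, flip a coordinate whose coefficient has the least absolute value. The result is even and is best among all vectors other than $x^*$. Thus, with fixed tie-breaking, each nominal problem is solved by testing at most one odd vector for membership in $Z$.

All solutions in $Y_Z$ have cardinality $h$. Apply Theorem \ref{TOne} or Observation \ref{OThree} with $u=0$, $r=1$ and label 1 exactly on the coordinates of $x$. The robust instance has $O(h)$ items, and if $Z\ne\varnothing$, every optimal solution has $x\in Z$.

Suppose that an algorithm makes fewer than $2^{h-1}$ calls when $Z=\varnothing$. Then some odd $x$ is never tested. For $Z=\{x\}$, the algorithm receives the same answers and returns an even vector, which is not optimal. For NP-hardness, let $Z$ be the set of odd satisfying assignments of a CNF formula in which one variable does not occur. Then $Z\ne\varnothing$ if and only if the formula is satisfiable.
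\end{proof}

Sets of this kind are known from the hardness of parity-constrained matroid intersection, see \cite{HIMOS}. Indeed, $Y_Z$ is the set of common bases of a partition matroid and the sparse paving matroid of rank $h$ whose dependent $h$-sets are the vectors $(x,\mathbf1-x)$ with $x$ odd and $x\notin Z$.

\section{Polynomial special cases}\label{SPoly}

\begin{corollary}\label{CEasy}
For every fixed finite $\W\subset\Z_+^s$, $\Rob(\W)$ is polynomially solvable for the selection systems $(p)$ and $(p,k)$, for source--sink paths in directed or undirected graphs, and for matroid bases.
\end{corollary}

\begin{proof}
We solve the inner problems in (\ref{EMain}). For selection, use dynamic programming over the items. A state records the partial sums of $x_i$, $y_i$ and $x_iy_i$, and the current residue in $\Z_m^s$.

For paths, let $Y'$ consist of the edge multiplicity vectors of source--sink walks. Each walk contains a path, so $Y\subseteq Y'\subseteq Y^\uparrow$. A cheapest walk with a given residue is a shortest path in the graph whose vertices are pairs of an original vertex and a residue. The lengths $c+u$ are non-negative.

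For matroids, the congruence has at most $\kappa+1$ distinct labels. Enumerate the numbers of basis elements with each label. For each choice that satisfies the congruence, solve a weighted intersection problem with the corresponding partition matroid.
\end{proof}

For cuts we use Theorem 1.2 of N\"agele et al.\ \cite{NSuZ}. Let the prime power $m$ and the number $s$ be fixed. Consider a family of subsets of a finite ground set that is closed under union and intersection and is encoded by a digraph of implications. The theorem states that a submodular function can be minimized in polynomial time over the members $S$ of this family that satisfy $|S\cap S_l|\equiv r_l\pmod m$ for given sets $S_1,\ldots,S_s$ and residues $r_1,\ldots,r_s$.

\begin{corollary}\label{CCut}
If every $D\in\mathcal D$ is 1 or a prime power, then $\Rob(\W)$ is polynomially solvable for source--sink cuts in directed or undirected graphs. This covers one budget with any fixed set of prime power weights and weight 1, such as $\{1,\ldots,5\}$. It also covers up to five overlapping cardinality budgets.
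\end{corollary}

\begin{proof}
Choose each $m_D$ to be a prime power. The primes may differ from one $D$ to another, because each inner problem uses only one modulus.

Consider triples $(X,F,F')$ of the following kind. The vertex set $X$ contains the source and not the sink. Each edge of $F$ has both ends in $X$. The edge set $F'$ contains all edges with an end in $X$ or, in the directed case, with the tail in $X$. The incidence vector of $F'\setminus F$ dominates the cut of $X$, and equals it when $F$ is largest and $F'$ is smallest. These vectors can therefore serve as $Y'$.

Viewed as subsets of the disjoint union of the vertex set and two copies of the edge set, the triples are defined by implications and are closed under union and intersection. Since $F\subseteq F'$, both the cost and the label of a triple are additive over its elements. Replace each element by $m$ copies that have to be taken together. Put as many of them into $S_l$ as coordinate $l$ of the element's label, reduced modulo $m$. The quoted theorem now solves the inner problem.

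For $s=1$ and positive weights, we have $\mathcal D=\W\cup\{1\}$. A 0-1 determinant of order at most five has absolute value at most five \cite{Wil}.
\end{proof}

\begin{corollary}\label{CTU}
Consider the feasible sets $\{y\in\{0,1\}^n:Ty\le b\}$ with $T$ totally unimodular and $b$ integer. For each fixed $q\ge2$, $\Rob(\{1,q\})$ is polynomially equivalent on this class to $\Mod(q,1)$. In particular, $\Rob(\{1,2\})$ is polynomially solvable on it.
\end{corollary}

\begin{proof}
Theorem \ref{TList} gives one reduction. For the other, attach to each variable $y_i$ with label $a_i\in\{0,\ldots,q-1\}$ exactly $a_i$ new variables that equal $y_i$ and have label 1, and reset the label of $y_i$ to 0. Then add the complement of every variable, with label 0. All new variables have cost zero. These operations append signed unit rows, unit columns and negated copies of rows, so they preserve total unimodularity. All solutions now have the same cardinality, and Theorem \ref{TOne} applies. Finally, Artmann et al.\ \cite{AWZ} minimize a linear function in polynomial time over the integer solutions of a totally unimodular system with one parity constraint.
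\end{proof}

\section{Infinitely many weights: selection problems}\label{SInf}

The discrete budgets of \cite{Lhomme} include three rules $w_i=\omega(d_i)$: cardinality with $\omega(d)=1$, volume with $\omega(d)=d$, and normalized cardinality with $\omega(d)=1/d$. We now fix an arbitrary positive {\it piecewise rational} rule $\omega$. This means that $(0,\infty)$ is split at finitely many rational points into pieces, on each of which $\omega$ is a quotient of polynomials with rational coefficients and has no pole. Denote by {\sc Sel}$(\omega)$ the decision version of either {\sc W-Dis-Car}$(p)$ or {\sc W-Dis-Car}$(p,k)$ with positive deviations, weights $w_i=\omega(d_i)$ and a rational budget.

We use the following result, which is established in the proof of Theorem 3 in \cite{Lhomme}. Given non-negative integers $c_i$, $a_i$ $(i\in N)$, $p$, $U$ and $V$, it is $\Sigma_2^p$-complete to decide whether some $y\subseteq N$ with $|y|=p$ satisfies
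\begin{equation}\label{ESource}
c(y)+\max\{a(S):S\subseteq y,\ a(S)\le U\}\le V.
\end{equation}

\begin{theorem}\label{TTri}
The problem {\sc Sel}$(\omega)$ is
\begin{itemize}
\item[(i)] polynomially solvable if $\omega$ takes finitely many values;
\item[(ii)] $\Sigma_2^p$-complete if $\omega$ is strictly increasing on some open interval;
\item[(iii)] NP-complete in all other cases, and in particular for $\omega(d)=1/d$.
\end{itemize}
\end{theorem}

\begin{proof}
In case (i), scale the weights to integers, round the scaled budget down and apply Corollary \ref{CEasy}. Membership in $\Sigma_2^p$ is immediate from the min-max form. In case (iii), $\omega$ is non-increasing on each piece. Among the selected items whose deviations lie in one piece, the adversary may therefore attack those with the largest deviations. Enumerating their number for each piece computes $K(y)$ in polynomial time, so the problem is in NP.

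For hardness, it suffices to consider the selection of exactly $p$ items at uncertain costs. This is the system $(p)$ with prohibitive fixed costs, and the system $(p,k)$ with zero fixed costs.

Choose a rational $d_0$ inside a piece such that $\gamma=\omega'(d_0)$ is positive in case (ii) and negative in case (iii). Put $w_0=\omega(d_0)$. Given non-negative integers $a_i$ with sum $M\ge1$, and integers $0\le U\le M$ and $h\ge1$, define
$$\varepsilon=\frac1{\rho M^2},\qquad d_i=d_0+\varepsilon a_i,\qquad \Gamma=hw_0+\varepsilon\gamma\Big(U+\frac12\Big).$$
Here $\rho$ is a large integer that depends only on $\omega$ and $d_0$, so all numbers have polynomial length. By Taylor's formula, $\rho$ can be chosen so that every set $S$ satisfies
$$\big|w(S)-|S|w_0-\varepsilon\gamma\, a(S)\big|<\varepsilon|\gamma|/2,$$
and so that $\varepsilon|\gamma|(M+1)<w_0$ and $2\varepsilon M^2<d_0$. Then all sets of fewer than $h$ items fit into the budget, and no set of more than $h$ items does. A set $S$ of exactly $h$ items fits if and only if $a(S)\le U$ in case (ii), and if and only if $a(S)>U$ in case (iii).

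{\it Case (ii).} Take an instance of (\ref{ESource}), in which we may assume $U\le M$ and $p\le n$, and put $h=n$. Add $n$ blank items with $a_i=0$ and nominal cost zero. Give each original item the nominal cost $\Lambda+\varepsilon c_i$, where $\Lambda=1+nd_0+\varepsilon(M+c(N))$, and ask for $p+n$ items. By the choice of $\Lambda$, an optimal solution consists of all blanks and a set $y$ of $p$ original items.

Each $S\subseteq y$ with $a(S)\le U$ extends by blanks to an attack of $n$ items, which has value $nd_0+\varepsilon a(S)$. Attacks with fewer items have value less than $nd_0$. The robust cost is therefore $p\Lambda+nd_0$ plus $\varepsilon$ times the left-hand side of (\ref{ESource}).

{\it Case (iii).} We reduce from the NP-complete problem {\sc Equal Cardinality Partition}. Its input consists of $2h$ positive integers $a_i$ with sum $M=2U$, and it asks whether $h$ of them sum to $U$. Put $p=h$, $\eta=2\varepsilon M$ and $c_i=\eta(M-a_i)$. Subtract the constant $\eta hM+(h-1)d_0$ from the robust cost of a selection $y$.

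If $a(y)\le U$, the adversary attacks $h-1$ items, and the remainder lies between $-\eta a(y)$ and $-\eta a(y)+\eta/2$. If $a(y)>U$, the adversary attacks all $h$ items, and the remainder is at least $d_0-\eta M>0$. Thus the remainder is at most $-\eta U+\eta/2$ if and only if $a(y)=U$.
\end{proof}

Part (iii) settles the normalized problems {\sc W-Con-Car}$(p)$ and {\sc W-Con-Car}$(p,k)$ of \cite{Lhomme}. The other problems listed as open there, {\sc W-Con-Vol}$(p)$ and {\sc W-Con-Vol}$(p,k)$, have divisible deviations and are polynomial by the result of Poss \cite{Poss}.

\begin{observation}\label{OW1}
Robust selection with weights in $\{1,h\}$ is W[1]-hard with parameter $h$.
\end{observation}

\begin{proof}
It is W[1]-hard to decide whether $h$ of the given positive integers $a_i$ sum to $U$ \cite{DF}. Put $\Lambda=2U+2\sum_ia_i+1$. For each $a_i$, create an item of weight 1, deviation $2a_i$ and nominal cost $\Lambda-a_i$. Add one item of weight $h$, deviation $2U$ and nominal cost zero. Let $\Gamma=h$ and $p=h+1$. An optimal solution consists of the added item and a set $y$ of $h$ others. Its robust cost is $h\Lambda-a(y)+2\max\{U,a(y)\}=h\Lambda+U+|a(y)-U|$.
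\end{proof}

\section{Conclusions}

With finitely many weights, indivisible deviations make a nominal problem exactly as hard as congruences do, in the sense of Theorem \ref{TEquiv}. Table \ref{Tab} lists the resulting classification.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|l|}
\hline
Feasible sets & Weights & Complexity & Reference\\ \hline\hline
Any class & all fixed finite $\W$ & equivalent to $\Mod^\uparrow$ & Theorem \ref{TEquiv}\\ \hline
Equal cardinality & $\{1,q\}$ & equivalent to 0-1 $\Mod(q,1)$ & Theorem \ref{TOne}\\ \hline
Nominal solver only & $\{1,2\}$ or $\{0,1\}^3$ & $2^{\Omega(n)}$ calls & Corollary \ref{CHard}\\ \hline
Matroid intersection & $\{1,2\}$ or $\{0,1\}^3$ & NP-hard & Corollary \ref{CHard}\\ \hline
Selection, paths, bases & any fixed finite $\W$ & polynomial & Corollary \ref{CEasy}\\ \hline
Cuts & fixed prime powers; $\{0,1\}^5$ & polynomial & Corollary \ref{CCut}\\ \hline
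Totally unimodular & $\{1,q\}$ & equivalent to $\Mod(q,1)$ & Corollary \ref{CTU}\\ \hline
Totally unimodular & $\{1,2\}$ & polynomial & Corollary \ref{CTU}\\ \hline
Selection & $\omega$ increases somewhere & $\Sigma_2^p$-complete & Theorem \ref{TTri}\\ \hline
Selection & other $\omega$ of infinite range & NP-complete & Theorem \ref{TTri}\\ \hline
Selection & $\{1,h\}$, parameter $h$ & W[1]-hard & Observation \ref{OW1}\\ \hline
\end{tabular}
\caption{Robust problems with weighted discrete budgets.}\label{Tab}
\end{table}

We have not settled cuts with a weight such as 6, or totally unimodular problems with a weight of 3 or more. By Theorem \ref{TList}, algorithms for the corresponding congruency-constrained problems carry over to these cases. The exponents of our algorithms are large, and it would be useful to know how far $O(W^2)$ can be lowered for one budget. The two-stage problems that motivate \cite{Lhomme} are not covered by our reduction.

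\begin{thebibliography}{99}\small

\bibitem{ABGM} Y. Alghouass, E. Balkanski, V. Goyal, N. Megow, A consistency-robustness framework for robust optimization: integrating predictions into robust scheduling, arXiv:2608.00848 (2026).

\bibitem{AWZ} S. Artmann, R. Weismantel, R. Zenklusen, A strongly polynomial algorithm for bimodular integer linear programming, Proc. STOC 2017, 1206--1219.

\bibitem{BZ} E. Balas, E. Zemel, An algorithm for large zero-one knapsack problems, Operations Research 28 (1980) 1130--1154.

\bibitem{BS} D. Bertsimas, M. Sim, Robust discrete optimization and network flows, Mathematical Programming 98 (2003) 49--71.

\bibitem{CCLW} A. Caprara, M. Carvalho, A. Lodi, G. J. Woeginger, A study on the computational complexity of the bilevel knapsack problem, SIAM Journal on Optimization 24 (2014) 823--838.

\bibitem{CWZ} L. Chen, X. Wu, G. Zhang, Approximation algorithms for interdiction problem with packing constraints, arXiv:2204.11106 (2022).

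\bibitem{DF} R. G. Downey, M. R. Fellows, Fixed-parameter tractability and completeness II: on completeness for W[1], Theoretical Computer Science 141 (1995) 109--131.

\bibitem{EHK} F. Eisenbrand, C. Hunkenschr\"oder, K.-M. Klein, Faster algorithms for integer programs with block structure, arXiv:1802.06289 (2018).

\bibitem{ER} F. Eisenbrand, T. Rothvoss, A parameterized linear formulation of the integer hull, arXiv preprint (2025).

\bibitem{Gomory} R. E. Gomory, On the relation between integer and noninteger solutions to linear programs, Proceedings of the National Academy of Sciences 53 (1965) 260--265.

\bibitem{HIMOS} F. H\"orsch, A. Imolay, R. Mizutani, T. Oki, T. Schwarcz, Problems on group-labeled matroid bases, Proc. ICALP 2024.

\bibitem{Lhomme} A. Lhomme, N. Brauner, E. Gurevsky, M. Y. Kovalyov, E. Pesch, Robust single-stage selection problems with budgeted interval uncertainty, arXiv:2511.01416 (2025).

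\bibitem{Lig} K. Ligthart, Value functions of separable convex integer programs are periodically convex, arXiv:2606.30330 (2026).

\bibitem{NSaZ} M. N\"agele, R. Santiago, R. Zenklusen, Congruency-constrained TU problems beyond the bimodular case, arXiv:2109.03148 (2021).

\bibitem{NSuZ} M. N\"agele, B. Sudakov, R. Zenklusen, Submodular minimization under congruency constraints, Combinatorica 39 (2019) 1351--1386; arXiv:1707.06212.

\bibitem{Poss} M. Poss, Robust combinatorial optimization with knapsack uncertainty, Discrete Optimization 27 (2018) 88--102.

\bibitem{Wil} J. Williamson, Determinants whose elements are 0 and 1, American Mathematical Monthly 53 (1946) 427--434.

\end{thebibliography}

\end{document}
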